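# The Price of Redundancy in a Power Grid: *Exact Satisfiable Domain and the Number of Lines Needed to Reach It*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the grid model of Zdeborová, Decelle and Chertkov. It has $M$ generators of unit capacity and $DM$ consumers with indivisible i.i.d. loads, where the integer $D\ge2$ is fixed and $M\to\infty$. We optimize over all grids built before the loads are known. For any load law on $[0,1]$ that exceeds $1/D$ with positive probability, $O(M)$ lines can make the overload probability vanish if and only if the bin packing constant of the law is below $1/D$. For loads uniform on $[a,b]$ with $Db>1$, the condition is $D\bar x<1$ and $(D+1)a<1$, where $\bar x$ is the mean. For these loads we also find the cost of approaching each boundary while staying away from the other. At distance $\delta$ from the first, $\Theta(\delta^{-1/D})$ lines per generator are necessary and sufficient. At distance $\eta$ from the second, the number is asymptotic to $\log(1/\eta)/\log(1/q)$, provided the probability $q$ of a load above $1/D$ stays away from zero. On and beyond the second boundary, with $D\bar x<1$, it is asymptotic to $\log M/\log(1/q)$.

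## I. INTRODUCTION

A distribution grid is built before its loads are known. If each consumer is wired to one generator, that generator must be sized for the joint peak of its consumers. Ancillary lines and switches let an operator move consumers after seeing the demand, so smaller generators may suffice.

Zdeborová, Decelle and Chertkov [1] compared these lines to the redundancy of an error-correcting code. They asked whether $O(M)$ well-placed lines among $M$ generators can drive the overload probability to zero. For uniformly distributed loads, they used necessary conditions to mark out a triangle in the plane of load mean and load width. They then applied the cavity method to one random ensemble, with at most two lines per consumer, and predicted that it is satisfiable in part of the triangle.

The comparison with coding raises two further questions. Which load laws can the best sparse grid carry? How fast must the redundancy grow near that limit? For low-density parity-check codes, the necessary density grows at least logarithmically in the inverse gap to capacity [2].

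We answer the first question for all load laws and the second for uniform ones. The entire interior of the triangle is attainable, but its two nontrivial sides have different costs. Near the side where mean demand equals supply, the cost is a power of the inverse gap, with exponent exactly $1/D$ when there are $D$ consumers per generator. Near the other side it is logarithmic, and we find the leading constant. The lower bounds apply to every grid. The matching grids are irregular, and they are operated by greedy steps followed by bipartite matchings.

Section II defines the model, states the theorems and discusses related work. Section III proves the lower bounds. Section IV identifies the satisfiable domain. Section V gives the constructions and their control algorithms, and Section VI lists what remains open.

## II. GRID MODEL

Fix an integer $D\ge 2$. A *grid* is a bipartite graph on $M$ generators and $N=DM$ consumers. Its edges are *lines*. The loads $x_1,\dots,x_N$ are independent with law $\mu$ on $[0,1]$. They are *SAT* if every consumer can be assigned to one adjacent generator so that no generator carries total load above $1$.

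A sequence of grids, one for each $M$, is *reliable* if $\mathbb P(\mathrm{SAT})\to1$. Define

$$
L=\inf_{\text{reliable sequences}}\ \limsup_{M\to\infty}\ \frac{\text{number of lines}}{M},
$$

with $\inf\emptyset=\infty$. The standard grid of [1], made of $M$ disjoint stars, has $D$ lines per generator. Requiring our grids to contain it would add at most $D$ to $L$ and change none of the theorems.

Logarithms are natural. The letter $C$ denotes constants that depend only on $D$ unless stated otherwise. "With high probability" (w.h.p.) refers to $M\to\infty$ with the load law fixed.

Call a consumer *heavy* if its load exceeds $1/D$, and *light* otherwise. Let $q$ be the probability of being heavy. If $q=0$, the standard grid is always SAT, so we assume $q>0$.

Let $\mathrm{OPT}_n$ be the least number of unit bins that hold $n$ independent loads. By subadditivity, $\mathrm{OPT}_n/n$ converges almost surely to a number $c(\mu)$, the *bin packing constant* [3].

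**Theorem 1.** *For every law $\mu$ on $[0,1]$ with $q>0$, we have $L<\infty$ if and only if $D\,c(\mu)<1$.*

This covers all the load laws of [1], including those in which some consumers draw no power.

Our quantitative results concern the uniform law on $[a,b]\subseteq[0,1]$. Put $\bar x=(a+b)/2$, $\Delta=b-a>0$, and

$$
\delta=\frac{1/D-\bar x}{\Delta},\qquad \eta=\frac{1/(D+1)-a}{\Delta}.
$$

The triangle of [1] is given by $a\ge0$, $\delta\ge0$ and $\eta\ge0$. The assumption $q>0$ means $Db>1$, or equivalently $\delta<1/2$. It implies $\eta<1$. For $\delta>0$ we have $q=1/2-\delta$, and we write

$$
\kappa=\frac1{\log(1/q)}.
$$

**Theorem 2.** *Let the loads be uniform on $[a,b]$, with $Db>1$.*

*(i) If $\delta\le0$, no sequence of grids is reliable.*

*(ii) For every $\gamma>0$ there is $C=C(D,\gamma)$ such that, whenever $\delta>0$ and $\eta>0$,*

$$
\max\Big\{D(eD\delta)^{-1/D},\ (\kappa-\gamma)\log\frac1\eta-C\Big\}\ \le\ L\ \le\ C\delta^{-1/D}+(\kappa+\gamma)\log\frac1\eta .
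$$

*(iii) If $\delta>0$ and $\eta\le0$, every reliable sequence has at least $(\kappa-o(1))M\log M$ lines, and some reliable sequence has $(\kappa+o(1))M\log M$ lines.*

The main example of [1] is $D=3$, $\Delta=0.2$. The standard grid reaches $\bar x\approx0.233$, and the cavity prediction with two ancillary lines per generator is $\bar x\approx0.301$. By Theorem 2, every $\bar x<1/3$ can be reached, at an optimal cost of $\Theta((1/3-\bar x)^{-1/3})$ lines per generator.

With the narrower width $\Delta=0.1$, grids with $O(M)$ lines reach only $\bar x<0.3$. Smaller fluctuations can therefore lower the attainable mean load. The theorem also shows that grids with at most two lines per consumer need $\delta\ge 2^{-D}/(eD)$, so they cannot fill the triangle.

The closest rigorous work concerns sparse process flexibility, where a demand may be split among suppliers. Chen, Zhang and Zhou [4] showed that average degree of order $\log(1/\varepsilon)$ is sufficient, and in general necessary, to lose at most a fraction $\varepsilon$ relative to the complete graph. Li, Niu, Wei and Xu [5] found the sharp constants for Bernoulli demands that vanish with probability $q$. These are $\log(1/\varepsilon)/\log(1/q)$, and $\log M/\log(1/q)$ for bounded expected loss. They obtained the same constants for a pairing problem with two demand values.

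Our constant $\kappa$ has the same origin as theirs: a supplier whose neighbors are all unfavorable. Such rare neighborhoods also underlie the necessary conditions in [1]. Here, however, loads are indivisible and continuously distributed, and every consumer must be served. The power $\delta^{-1/D}$ does not arise in [4,5]. Other related work treats equal loads on random graphs [6], and sparsifiers that approximately preserve the value of stochastic knapsack and assignment problems [7].

## III. LOWER BOUNDS

If $\delta\le0$, total demand exceeds $M$ with probability at least $1/2$. This proves Theorem 2(i). The other lower bounds come from two separate obstructions.

### A. Too few switch configurations

When $\delta$ is small, almost every generator must be nearly full, which is unlikely for any one assignment. We use a first-moment argument of the kind familiar from number partitioning [8].

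**Lemma 1.** *For uniform loads with $\delta>0$, we have $L\ge D(eD\delta)^{-1/D}$.*

*Proof.* Consider a grid with at most $L'M$ lines. The number of assignments is the product of the consumer degrees. By the arithmetic–geometric mean inequality, it is at most $(L'/D)^{DM}$.

Fix an assignment. Let $s_\alpha$ be one minus the load of generator $\alpha$, divided by $\Delta$. The $s_\alpha$ are independent. If $\alpha$ serves someone, $s_\alpha$ has density at most $1$. Otherwise $s_\alpha=1/\Delta\ge1$. In both cases

$$
\mathbb E\big[e^{-s_\alpha/t}\,\mathbf 1\{s_\alpha\ge0\}\big]\le t\qquad\text{for every }t>0 .
$$

So the probability that all $s_\alpha\ge0$ and $\sum_\alpha s_\alpha\le tM$ is at most $(et)^M$.

The sum $\sum_\alpha s_\alpha=(M-\sum_i x_i)/\Delta$ does not depend on the assignment, and it equals $(D\delta+o(1))M$ w.h.p. Hence, for $t>D\delta$,

$$
\mathbb P(\mathrm{SAT})\le o(1)+\big[et\,(L'/D)^D\big]^M .
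$$

Reliability forces the bracket to be at least $1$. Let $t\downarrow D\delta$. ∎

### B. Generators with only heavy neighbors

A generator whose neighbors are all heavy serves fewer than $D$ consumers, so another generator must serve more. The expected number of such generators is easy to bound. Their number need not be concentrated, since a grid may attach a few consumers to very many generators. We handle this by never exposing the most influential consumers.

**Lemma 2.** *Let $\mu$ be any law with $q>0$, and let a grid have at most $dM$ lines, where $d\ge1$ is an integer. Suppose $\Lambda:=Mq^d/(d+1)\ge4$. Let $T$ be the number of loads that are at most $1/(D+1)$. Then*

$$
\mathbb P(\mathrm{SAT}\text{ and }T<\Lambda/4)\le 4\big(e^{8d^2/(q\Lambda)}-1\big).
$$

*Proof.* Let $S$ be the set of generators of degree at most $d$. Then $|S|\ge M/(d+1)$. We expose, one consumer at a time, whether it is heavy. For $\alpha\in S$, let $\phi_\alpha$ be the current conditional probability that all neighbors of $\alpha$ are heavy. The sum $\Phi=\sum_{\alpha\in S}\phi_\alpha$ is a martingale with initial value $\Phi_0\ge\Lambda$.

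Suppose $n$ consumers are unexposed. For each such consumer $i$, let $I_i$ be the sum of $\phi_\alpha$ over its neighbors in $S$. Since $\sum_i I_i\le d\Phi$, we can choose to expose a consumer with $I_i\le d\Phi/n$. The resulting increment of $\Phi$ has conditional variance

$$
I_i^2\,\frac{1-q}{q}\le\frac{d^2\Phi^2}{qn^2}.
$$

Stop when $n_0=\lfloor\Lambda/4\rfloor\ge\Lambda/8$ consumers remain. At that time

$$
\mathbb E\,\Phi^2\le\Phi_0^2\prod_{n>n_0}\Big(1+\frac{d^2}{qn^2}\Big)\le\Phi_0^2\,e^{8d^2/(q\Lambda)} .
$$

By Chebyshev's inequality, $\Phi\ge\Phi_0/2$ outside an event whose probability is at most the stated bound.

Suppose that $\Phi\ge\Phi_0/2$ and that there is a valid assignment, in which $\alpha$ serves $n_\alpha$ consumers. Since $\phi_\alpha\le1$, at least $\Lambda/2$ generators have no exposed light neighbor. At most $n_0$ of them serve an unexposed consumer. So at least $\Lambda/4$ generators serve no light consumer, and these have $n_\alpha\le D-1$.

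As $\sum_\alpha(n_\alpha-D)=0$, it follows that $\sum_\alpha(n_\alpha-D)^+\ge\Lambda/4$. A generator carries at most $D$ loads above $1/(D+1)$, so this last sum is at most $T$. ∎

Now take uniform loads with $\delta>0$. If $\eta>0$, then $T=(D\eta+o(1))M$ w.h.p. For finite $L$, Lemma 2 with $d=\lfloor L\rfloor+1$ gives $q^d\le4D(d+1)\eta$, that is,

$$
d\ge\kappa\log(1/\eta)-\kappa\log\big(4D(d+1)\big).
$$

Note that $\kappa<2$. Either $d\ge2\log(1/\eta)$, or the subtracted term is at most $\gamma\log(1/\eta)+C(D,\gamma)$. Together with Lemma 1, this proves the lower bound in Theorem 2(ii).

If $\eta\le0$, then $T=0$ almost surely. For $0<\gamma<\kappa$, take $d=\lceil(\kappa-\gamma)\log M\rceil$. Then $\Lambda=M^{\gamma/\kappa-o(1)}$, and Lemma 2 gives $\mathbb P(\mathrm{SAT})\to0$ for grids with at most $dM$ lines. This proves the lower bound in Theorem 2(iii).

## IV. SATISFIABLE DOMAIN VIA BIN PACKING

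We first record two standard matching facts. The first is the basis of cuckoo hashing [9].

**Lemma 3.** *(a) Let each of $s\le h/10$ consumers have two independent uniform lines into a set of $h$ generators. With probability $1-O(1/h)$, the consumers can be matched to distinct generators.*

*(b) Let a bipartite graph with $n$ vertices per side have independent edges, each of probability at least $5\log(e/\theta)/n$. Suppose that $\theta\in(0,1)$ is fixed, or that $\theta<1/n$. With probability tending to one as $n\to\infty$, some matching misses at most $\theta n$ vertices per side.*

*Proof.* (a) By Hall's theorem, the failure probability is at most

$$
\sum_{j=2}^{s}\binom sj\binom h{j-1}\Big(\frac jh\Big)^{2j}\le\sum_{j=2}^{s}\Big(\frac{e^2s}{h}\Big)^j\frac{j}{h-j+1}=O(1/h).
$$

(b) For $\theta<1/n$, use the Erdős–Rényi theorem [10]: edge probability $(\log n+\omega(1))/n$ gives a perfect matching with probability tending to one.

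For fixed $\theta$, failure and König's theorem give two sets on opposite sides with no edge between them, whose sizes $j\le j'$ satisfy $j+j'>(1+\theta)n$. Then $j>\theta n$, $j'>n/2$ and $n-j'<j$. The probability that such sets exist is at most

$$
2\sum_{j>\theta n}(e/\theta)^{2j}(e/\theta)^{-5j/2}=o(1).\qquad∎
$$

*Proof of Theorem 1.* Write $c=c(\mu)$. Suppose $Dc<1$, and choose $\rho>0$ with $c+2\rho<1/D$. Fix $n$ so large that $\mathbb P(\mathrm{OPT}_n>(c+\rho)n)\le\rho/20$.

Divide the consumers into blocks of size $n$. Join each block completely to its own $\lfloor(c+\rho)n\rfloor$ generators. At least $\rho N$ generators remain, and we give every consumer two random lines into them. W.h.p. at most $\rho N/10$ consumers lie in blocks that cannot be packed or in no block. By Lemma 3(a), each of these gets a generator to itself. Fixing a good outcome of the random lines shows that $L<\infty$.

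For the converse we use a dual feasible function, as in the work of Lueker and of Rhee and Talagrand (see [3]). We claim that there is a nondecreasing $g:[0,1]\to[0,1]$ with

$$
\mathbb E\,g(x_1)\ge c,\qquad \sum_j g(y_j)\le1\ \text{ for every finite list with }\sum_jy_j\le1. \tag{1}
$$

To construct it, let $t_j$ be the $j/K$ quantile of $\mu$, for $1\le j<K$. Write each load as the quantile of a uniform variable $v$. Round it up to $t_j$ if $v\in((j-1)/K,j/K]$, and give it its own bin if $v>1-1/K$. Discard indices with $t_j=0$.

This shows that $c-1/K$ is at most the value of the finite linear program that covers mass $1/K$ of each index $j$ by a minimum mass of feasible bin patterns. By duality there are $w_j\ge0$ with $\sum_j w_j/K\ge c-1/K$ whose sum over any feasible pattern is at most $1$. Put

$$
g_K(x)=\max\big(\{0\}\cup\{w_j:t_j\le x\}\big).
$$

This function is nondecreasing, has the second property in (1), and has mean at least $c-1/K$. By Helly's selection theorem, a subsequence converges pointwise. Its limit satisfies (1) by bounded convergence.

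Now suppose $Dc\ge1$. SAT implies $\sum_i g(x_i)\le M$, while $\mathbb E\,g(x_1)\ge1/D$. Unless $g(x_1)=1/D$ almost surely, the law of large numbers or the central limit theorem gives $\mathbb P(\mathrm{SAT})\le1/2+o(1)$ for every grid.

In the remaining case, note that (1) forces $g\le1/(D+1)$ on $[0,1/(D+1)]$. So $T=0$ almost surely. Lemma 2 then gives $\mathbb P(\mathrm{SAT})\to0$ for every sequence with $O(M)$ lines. ∎

## V. CONTROL ALGORITHMS

We now prove the upper bounds in Theorem 2. Throughout, the loads are uniform and $0<\delta<1/2$. The normalized loads $u_i=(x_i-a)/\Delta$ are uniform on $[0,1]$. A set of $D$ consumers fits on one generator exactly when its mean normalized load is at most $1/2+\delta$.

A generator with $d$ free neighbors has order $d^D$ sets to choose from, so it can hope to fill itself to within $d^{-D}$. The difficulty is to do this without distorting the load distribution left to later generators. Subsection A gives an exactly unbiased choice. Subsection B uses it to serve most consumers, and Subsection C serves the rest.

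### A. Unbiased selection

We need a vector with uniform coordinates, constant sum and *bounded* density. Bubenik and Holbrook [11] construct such vectors with densities in every dimension, and describe bounded examples of Robson and Gerow in dimensions three and four. The construction below gives an explicit bound in every dimension. It combines a halving device, also used in [11], with systematic sampling [12].

**Lemma 4.** *There is a random vector $(V_1,\dots,V_D)$, with each coordinate uniform on $[0,1]$ and $\sum_sV_s=D/2$, such that $(V_1,\dots,V_{D-1})$ has a density $f\le2^{D-1}$.*

*Proof.* For $D=2$ take $(V_1,1-V_1)$. For $D\ge3$, let $Y_1,\dots,Y_{D-1}$ be independent and uniform on $[0,1)$, and let $Y_D=-\sum_{s<D}Y_s \bmod 1$. The $Y_s$ are uniform and pairwise independent, and their sum is an integer.

Read indices cyclically. Starting from an independent uniform point of $[0,1)$, lay half-open intervals of lengths $1-Y_{s+1}$ end to end, for $s=1,\dots,D$. Let $\xi_s\in\{0,1\}$ be the number of integers in the $s$-th interval. Then

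$$
\mathbb P(\xi_s=1\mid Y)=1-Y_{s+1},\qquad \sum_s\xi_s=D-\sum_sY_s .
$$

Pairwise independence gives $\mathbb P(\xi_s=1\mid Y_s)=1/2$. So $V_s=(\xi_s+Y_s)/2$ is uniform, and $\sum_sV_s=D/2$. The density of $(V_s)_{s<D}$ is $2^{D-1}$ times a conditional probability of $(\xi_s)_{s<D}$ given $(Y_s)_{s<D}$. ∎

**Lemma 5.** *For every $d\ge D$ there is a randomized rule that selects an ordered $D$-tuple of distinct samples from $d$ independent uniform samples on $[0,1]$, with the following properties. Each selected value is exactly uniform. The selected sum exceeds $D/2$ with probability at most $Cd^{-D}$.*

*Proof.* For $0<w\le1$, let $W$ be uniform on $[0,w]$ and independent of $V$. Let $\nu_w$ be the law of

$$
(V_1,\dots,V_{D-1},\ (V_D-W)\bmod1).
$$

Its marginals are uniform. Its sum exceeds $D/2$ only if $V_D<W$, which has probability at most $w$. Its density is

$$
f_w(v)=w^{-1}f(v_1,\dots,v_{D-1})\,\mathbf 1\Big\{\Big(D/2-\sum_sv_s\Big)\bmod1\le w\Big\}.
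$$

*One attempt.* An attempt of size $k$ uses $D$ disjoint groups of $k$ fresh samples and sets $w=k^{-D}$. There are $k^D$ tuples with one sample from each group. Given the samples, mark these tuples independently, a tuple with values $v$ being marked with probability $2^{-D}wf_w(v)\le1/2$.

Condition on one tuple having values $v$, and let $\pi(v)$ be the probability that no other tuple is marked. Any other tuple contains an unconditioned sample, so its sum is uniform modulo $1$. It is therefore marked with probability at most $w/2$. Hence $\pi(v)\ge1-k^Dw/2=1/2$.

If exactly one tuple is marked and its values are $v$, accept it with probability $1/(2\pi(v))$. The accepted values have subprobability density

$$
k^D\cdot2^{-D}wf_w(v)\cdot\pi(v)\cdot\frac1{2\pi(v)}=2^{-D-1}f_w(v).
$$

So the attempt succeeds with probability $p=2^{-D-1}$, and its output, given success, has law exactly $\nu_w$.

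*Repeated attempts.* Until one succeeds, make attempts of sizes

$$
k_r=\Big\lfloor\frac{d-D}{2Dr^2}\Big\rfloor,\qquad 1\le r\le r_*=\Big\lfloor\sqrt{\frac{d-D}{2D}}\Big\rfloor .
$$

Together they use at most $d-D$ samples. If all fail, output $D$ untouched samples. The output law is a mixture of laws with uniform marginals.

For $d\ge2D$ we have $k_r\ge d/(8Dr^2)$. So the probability of a sum above $D/2$ is at most

$$
\sum_{r\ge1}(1-p)^{r-1}\Big(\frac{8Dr^2}{d}\Big)^D+(1-p)^{r_*}\le Cd^{-D}.
$$

For $d<2D$ the bound holds after enlarging $C$. ∎

### B. Serving the bulk

Generators will act one after another. Those that act late find few free consumers and need more lines. We therefore arrange them in geometrically shrinking levels, much as in cascaded erasure codes [13]. The analysis is a simple case of the differential equation method [14].

**Lemma 6.** *Fix $\rho,\sigma\in(0,1)$ and let $m\to\infty$. There is a random rule for joining a consumer to $m$ generators, using independent lines and at most $C\rho^{-1/D}$ of them in expectation, with the following property. Apply it independently to $(D+o(1))m$ consumers with independent uniform values $u_i\in[0,1]$. Then w.h.p. all but $\rho m$ generators can be given disjoint sets of $D$ neighbors, each set having mean value at most $1/2+\sigma$.*

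*Proof.* Put $k=\lceil C_1\rho^{-1/D}\rceil$, with $C_1=C_1(D)$ large, and $J=\lceil\log_2(4/\rho)\rceil$. For $1\le j\le J$, level $j$ has $\lfloor2^{-j}m\rfloor$ generators. At most $\rho m/4+J$ generators belong to no level.

Put $d_j=D+\lceil k/j^2\rceil$. Join a consumer to each generator of level $j$ independently with probability $2^{j+1}d_j/m$. Its expected degree is at most $2\sum_jd_j\le C\rho^{-1/D}$.

Divide $[0,1]$ into $K=\lceil1/\sigma\rceil$ equal intervals, called classes. Initially all consumers are free.

> **BULK.** For $j=1,\dots,J$, and for each generator of level $j$ in turn:
> 1. If it has at least $d_j$ free neighbors, draw a uniform ordered sample of $d_j$ of them. Otherwise declare it failed and draw the sample from all free consumers.
> 2. Replace each sampled value by a fresh uniform point of its class, and apply Lemma 5 to these points.
> 3. Remove the $D$ selected consumers from the free set. If their points sum to more than $D/2$, declare the generator failed.
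> 4. If the generator has not failed, assign the selected consumers to it.

Every assigned set has true mean at most $1/2+1/K$. It remains to count failures.

During level $j$, at least $(D2^{-j}-o(1))m\ge2^{-j}m$ consumers are free. The lines of the current generator have not been examined before. So its number of free neighbors is binomial with mean at least $2d_j$, and it falls below $d_j$ with probability at most $e^{-d_j/4}$. By symmetry, given the loads and the past, the sample in step 1 is a uniform ordered sample without replacement from the free set.

Let $Z_t\in\mathbb R^K$ list the numbers of free consumers in the classes after $t$ generators have acted, each minus their common average. Below, $C'$ denotes constants that may depend on everything except $m$ and $t$. Given the past, the points in step 2 are within total variation distance

$$
\varepsilon_t=C'(\|Z_t\|_1+1)/m
$$

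of independent uniform points.

For exactly independent uniform points, Lemma 5 removes on average $D/K$ consumers from each class, which gives $Z_t$ zero drift. So the actual drift has norm at most $C'\varepsilon_t$. The increments are bounded, so the martingale part of $Z_t$ has expected norm $O(\sqrt m)$. The same holds for $Z_0$. Therefore

$$
\mathbb E\|Z_t\|_1\le C'\sqrt m+\frac{C'}m\sum_{s<t}\mathbb E\|Z_s\|_1 .
$$

Gronwall's inequality gives $\mathbb E\|Z_t\|_1=O(\sqrt m)$ uniformly in $t$. Thus $\sum_t\varepsilon_t=o(m)$ w.h.p.

A generator of level $j$ fails with conditional probability at most $e^{-d_j/4}+Cd_j^{-D}+\varepsilon_t$. For large $C_1$, these bounds w.h.p. sum to at most

$$
Cmk^{-D}\sum_{j\ge1}2^{-j}j^{2D}+o(m)\le\rho m/2+o(m).
$$

The number of failures differs from the sum of their conditional probabilities by a martingale of variance at most $m$. Including the generators in no level, w.h.p. at most $3\rho m/4+o(m)$ generators are left empty. ∎

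### C. Serving every consumer

We now reserve small sets of consumers and generators to take up what BULK leaves over, in the spirit of the absorbing method [15]. Fix $\beta\in(0,1/10)$ and put $\rho=\beta^2\delta/(100D)$. If $\eta>0$, put

$$
\eta'=\min(\eta,\delta),\qquad \ell=\Big\lceil\frac{20D(D+1)}{\eta'}\Big\rceil,\qquad z=\Big\lfloor\frac{\beta M}{2\ell}\Big\rfloor,\qquad \theta=\frac{\beta}{200D\ell}.
$$

If $\eta\le0$, put $z=0$ and $\theta=1/(M\log M)$. In both cases let $d\ge D$ be the least integer with

$$
d^D(q+2\beta)^{d-D}\le\theta. \tag{2}
$$

**The grid.** Split the consumers into a set $B$ of size $\lfloor\beta N\rfloor$, a set $Q$ of size $\lfloor\beta\delta M/20\rfloor$, and the remaining set $A$. The generators are of four kinds:

- *ordinary* generators, $\lfloor|A|/D\rfloor$ of them for $A$ and $\lfloor(1-\delta)\beta M\rfloor$ for $B$;
- $Dz$ *dense* generators, each meant to serve $D+1$ consumers;
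- $z$ *spare* generators;
- the remaining $h$ generators, called *hubs*, each with $D$ slots.

Since $(D+1)z\le\beta\delta M/(40D)$, for large $M$ we have

$$
h=\beta\delta M+|Q|/D-(D+1)z+O(1)\ge\beta\delta M .
$$

Install the following lines, making all random choices independently and merging repeated lines.

- Join $A$ to its ordinary generators, and $B$ to its own, by the rule of Lemma 6 with parameters $\rho$ and $\sigma=\delta/2$.
- Join each dense generator to its own block of $\ell$ consumers of $B$. The blocks can be disjoint because $Dz\ell\le\beta N/2$.
- Give each ordinary generator $d$ lines to uniform members of $Q$.
- Give each consumer two uniform lines to the hubs and, if $\eta>0$, two to the spares.
- Join each member of $B$ to each hub slot with probability $5\log(e/\theta)/h$. A line to a slot is a line to its hub.

**The controller.** Call a consumer *small* if it belongs to $B$ and has $u_i\le\delta$.

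> **COMPLETE.**
> 1. Run BULK on $A$. Run it also on the members of $B$ that are not small, using the values $(u_i-\delta)/(1-\delta)$.
> 2. Each dense generator takes $D+1$ consumers with $u_i\le\eta'$ from its block. If there are too few, it stays empty.
> 3. Each empty ordinary generator in turn examines its lines to $Q$ and takes unserved light consumers until it has $D$. If its lines run out first, it releases them and stays empty.
> 4. Match the unserved consumers that are not small to distinct hubs, where each takes one slot.
> 5. Let $n$ be the number of empty slots. Find a maximum matching between these slots and the first $n$ unserved small consumers.
> 6. Match all remaining consumers to distinct spares.

**No generator is overloaded.** In step 1, a set from $A$ has mean normalized load at most $1/2+\delta/2$. A set from $B$ has mean at most $\delta+(1-\delta)(1+\delta)/2\le1/2+\delta$. A dense generator carries only $D+1$ loads, each at most $1/(D+1)$. Step 3 assigns sets of $D$ light loads, and a spare carries at most one load.

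A full hub has at most one consumer that is not small. Its normalized sum is thus at most $1+(D-1)\delta\le D(1/2+\delta)$. A partly filled hub is also feasible, as we see by filling its empty slots with loads $a\ge0$.

**Every consumer is served w.h.p.** Each step uses its own family of lines. The random families are independent of the loads and of all earlier steps.

*Step 1.* W.h.p. $(1-\delta)\beta N+o(M)$ members of $B$ are not small. Given which members these are, their rescaled values are independent and uniform. So Lemma 6 applies to both runs. At most $\rho M$ ordinary generators stay empty, and at most $D\rho M+o(M)$ of the participating consumers stay unserved.

*Step 2.* The consumers taken here are small, so step 1 has not used them. The number of eligible consumers in a block is binomial with mean at least $20D(D+1)$. Dense generators therefore stay empty independently, each with probability at most $e^{-5D(D+1)/2}<1/(50D(D+1))$. If $F'$ of them stay empty, then w.h.p. $(D+1)F'\le z/25$.

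*Step 3.* W.h.p. a fraction at least $1-q-\beta$ of $Q$ is light. At any moment at most $D\rho M\le\beta|Q|$ members of $Q$ are taken. So each newly examined line leads to an unserved light consumer with conditional probability at least $1-q-2\beta$. A generator stays empty with conditional probability at most

$$
\binom d{D-1}(q+2\beta)^{d-D+1}\le\theta,
$$

by (2). The number $F$ of ordinary generators that are still empty is thus dominated by $\mathrm{Bin}(M,\theta)$. W.h.p. $F\le2\theta M$ if $\eta>0$, and $F=0$ if $\eta\le0$.

*Step 4.* Every nonempty ordinary generator now serves $D$ consumers, and every nonempty dense generator serves $D+1$. Since $N=DM$, the number of unserved consumers is exactly

$$
Dh+X,\qquad\text{where } X=DF+(D+1)F'.
$$

The number $s$ of these that are not small satisfies

$$
s\le|Q|+D\rho M+o(M)\le h/10 .
$$

By Lemma 3(a), step 4 succeeds.

*Step 5.* There are $n=Dh-s$ empty slots and $n+X$ unserved small consumers, and $h\le n\le DM$. By Lemma 3(b), at most $X+\theta n$ consumers remain after this step.

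*Step 6.* If $\eta\le0$, then $X=0$ and $\theta n<1$, so nobody remains. If $\eta>0$, then $z=(100+o(1))D\theta M$, and

$$
X+\theta n\le3D\theta M+z/25\le z/10 .
$$

Lemma 3(a) serves the remaining consumers.

**The number of lines.** Since $q+3\beta<4/5$, the left side of (2) is at most $C(D,\beta)(q+3\beta)^d$. Hence

$$
d\le\frac{\log(1/\theta)}{\log(1/(q+3\beta))}+C(D,\beta).
$$

Per generator, the lines of Lemma 6 contribute at most $C(D,\beta)\delta^{-1/D}$ in expectation. The slot lines contribute at most $5\beta D^2\log(e/\theta)$ in expectation. Both totals are sums of independent indicators with variance $O(M\log M)$, so w.h.p. they are within $o(M)$ of their means.

The lines to $Q$ contribute at most $d$ per generator, and all other lines at most $5D$. So w.h.p. the number of lines per generator is at most

$$
C(D,\beta)\,\delta^{-1/D}+\Big[\frac1{\log(1/(q+3\beta))}+5\beta D^2\Big]\log\frac1\theta . \tag{3}
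$$

The function $1/\log(1/t)$, extended by zero at $t=0$, is uniformly continuous on $[0,4/5]$. We can therefore choose $\beta=\beta(D,\gamma)$ so that the bracket is at most $\kappa+\gamma$ for all $q\in(0,1/2)$.

With probability $1-o(1)$ over the grid and the loads together, the grid obeys (3) and the loads are SAT. By averaging, some deterministic reliable sequence obeys (3).

If $\eta>0$, then $\log(1/\theta)\le\log(1/\eta)+\log(1/\delta)+C(D,\beta)$, and $\log(1/\delta)\le D\delta^{-1/D}$. This gives the upper bound in (ii). If $\eta\le0$, then $\log(1/\theta)=(1+o(1))\log M$. Letting $\gamma$ tend to zero slowly with $M$ gives the upper bound in (iii). Theorem 2 is proved. ∎

The selection in BULK depends on the sampled loads only through their classes. It is therefore a draw from a finite table of probabilities that does not depend on $M$. Given this table, COMPLETE runs in time polynomial in $M$.

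## VI. SUMMARY AND PATH FORWARD

Whenever the standard grid can overload, linearly many lines suffice exactly when unrestricted packing would leave a positive fraction of the generators idle. For uniform loads this domain includes the whole interior of the triangle of [1]. The cost near one side is set by the number of switch configurations. The cost near the other is set by generators with only heavy neighbors. One construction meets the first bound up to a factor depending on $D$, and the second to leading order.

Several questions remain open.

**A.** We have not determined the constant in $\Theta(\delta^{-1/D})$. We do not know whether $L\delta^{1/D}$ converges as $\delta\to0$ with $\eta>0$ fixed.

**B.** Theorem 1 allows consumers with zero demand, but Theorem 2 does not. The cost near the boundary is unknown for those laws.

**C.** Our grids are irregular by design. We have not shown that regular random grids attain the exponent $1/D$, nor verified the numerical thresholds of the particular ensemble in [1].

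**D.** Every line has the same cost in this model. The lower bounds still hold if only nearby nodes may be joined, but the constructions use lines between arbitrary nodes.

## References

[1] L. Zdeborová, A. Decelle and M. Chertkov, *Message passing for optimization and control of power grid: model of distribution system with redundancy*, arXiv:0904.0477 (2009).

[2] I. Sason and R. Urbanke, *Parity-check density versus performance of binary linear block codes over memoryless symmetric channels*, IEEE Trans. Inform. Theory **49** (2003).

[3] E. G. Coffman, Jr. and G. S. Lueker, *Probabilistic Analysis of Packing and Partitioning Algorithms* (Wiley, 1991).

[4] X. Chen, J. Zhang and Y. Zhou, *Optimal sparse designs for process flexibility via probabilistic expanders*, Oper. Res. **63**, 1159 (2015).

[5] W. Li, X. Niu, Y. Wei and J. Xu, *Optimality of random regular graphs in sparse network designs*, arXiv:2606.14995 (2026).

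[6] P. Gao and N. Wormald, *Orientability thresholds for random hypergraphs*, arXiv:1009.5489 (2010).

[7] S. Dughmi, Y. H. Kalayci and X. Liu, *Near-optimal sparsifiers for stochastic knapsack and assignment problems*, arXiv:2512.01240 (2025).

[8] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko, *Probabilistic analysis of optimum partitioning*, J. Appl. Probab. **23** (1986).

[9] R. Pagh and F. F. Rodler, *Cuckoo hashing*, J. Algorithms **51** (2004).

[10] P. Erdős and A. Rényi, *On random matrices*, Publ. Math. Inst. Hungar. Acad. Sci. **8** (1964).

[11] P. Bubenik and J. Holbrook, *Densities for random balanced sampling*, arXiv:math/0608737 (2006).

[12] W. G. Madow, *On the theory of systematic sampling, II*, Ann. Math. Statist. **20** (1949).

[13] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, *Efficient erasure correcting codes*, IEEE Trans. Inform. Theory **47** (2001).

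[14] N. Wormald, *Differential equations for random processes and random graphs*, Ann. Appl. Probab. **5** (1995).

[15] V. Rödl, A. Ruciński and E. Szemerédi, *A Dirac-type theorem for 3-uniform hypergraphs*, Combin. Probab. Comput. **15** (2006).
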